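# High-accuracy robust solutions of trust-region problems with one uncertain matrix parameter in nearly matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a non-convex quadratic function of $n$ variables over one uncertain quadratic constraint, whose matrix ranges over a line segment and whose linear term ranges over another. We assume that one given matrix of the first segment is positive definite. We show that a randomized algorithm then detects infeasibility, or finds a point that is robustly feasible and globally optimal up to an additive error $\varepsilon$, in $n^{\omega}(\log(n\kappa/\varepsilon))^{O(1)}$ bit operations. Here $\kappa$ bounds the data and the inverse of that matrix, and $\omega\le3$ is any fixed number above the exponent of matrix multiplication. No joint-range convexity, Slater condition or genericity is required. The same bound holds for the Celis–Dennis–Tapia problem, for which the best explicit bound we know in the literature is about $n^6$ arithmetic operations. The proof rests on a cutting theorem for symmetric pencils without clusters of three eigenvalues, which we derive from the polynomial ham sandwich theorem.

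**Keywords** Non-convex quadratic programming · Robust optimization · CDT problem · Polynomial partitioning · Parametric eigenvalue problems

**Mathematics Subject Classification** 90C20 · 90C26 · 90C60 · 65F15

## 1 Introduction

The subject of this paper is the robust quadratic program

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ &\tfrac12x^TAx+a^Tx\\
\text{s.t. }\ &\tfrac12x^T(B_1+\mu B_2)x+(b_1+\nu b_2)^Tx+\beta\le0\quad\forall\,\mu\in[\mu_1,\mu_2],\ \nu\in[\nu_1,\nu_2],
\end{aligned}\tag{RQP}
$$

where $A,B_1,B_2$ are symmetric. It is the robust counterpart, in the sense of [4], of a problem with one uncertain constraint. If both intervals are single points and the constraint matrix is positive definite, it is the trust-region subproblem, which costs essentially one eigenvalue computation [1,19].

Jeyakumar and Li [21] investigated how much of the single-constraint theory survives this uncertainty. When the joint range of certain quadratic forms is convex, robust solutions are characterized by the optimality conditions of one scenario $(\mu,\nu)$. See [21], the correction in [14] for the non-homogeneous case, and the recent study [20] of such convexity hypotheses. Some hypothesis is needed, as the problem

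$$\min\{(x_1+1)(x_2+1)\ :\ (1+\mu)(x_1^2-1)+(1-\mu)(x_2^2-1)\le0\ \ \forall\mu\in[-1,1]\}$$

shows. Its nominal scenario $\mu=0$ is a disc, its robust feasible set is a square, and its value is $0$. If the Lagrangian of a scenario $\mu$ with multiplier $\lambda\ge0$ were non-negative, evaluation at $(-1,0)$ and $(0,-1)$ would force $\lambda=0$. But the objective takes negative values.

In general, (RQP) shares the difficulty of the Celis–Dennis–Tapia (CDT) problem [8] of minimizing a quadratic function over two ellipsoids. Stronger convex relaxations of that problem are still being developed [7]. Bienstock [5], building on [3,15], proved polynomial solvability for any fixed number of quadratic constraints, one of them strictly convex; see also [11]. The best explicit bound we know in the literature for CDT is due to Sakaue, Nakatsukasa, Takeda and Iwata [23]. They find all Lagrange multipliers from eigenvalue problems of order $O(n^2)$, in about $n^6$ arithmetic operations, against $n^3$ for one constraint. We show that this gap can be closed up to logarithmic factors.

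Throughout, $\omega\in(2,3]$ is a fixed number larger than the exponent of matrix multiplication, such as $3$ or $2.38$. As in [5], to *solve a problem to accuracy $\varepsilon$* means either to report correctly that it is infeasible, or to return a point that violates each constraint by at most $\varepsilon$ and has objective value at most $v^*+\varepsilon$. Here $v^*$ is the optimal value, equal to $+\infty$ for an infeasible problem.

The paper has three main results.

First, we prove a cutting theorem for pencils $M_0+\theta M_1$, $|\theta|\le1$, in which no three eigenvalues are very close (Theorem 3.1). Up to logarithmic factors, the parameter range splits into $(n/k)^2$ intervals, on each of which the $k$ lowest eigenvectors stay close to one subspace of dimension $k$. A tiny random perturbation enforces the hypothesis.

Second, we compute these subspaces and use them to decompose quadratic problems on the unit ball that involve two matrices besides the identity and a fixed number of linear terms (Theorem 4.2). A problem of order $n$ is replaced by about $(n/k)^2$ problems of order about $k$. Since $\omega>2$, the first step dominates the cost of the recursion.

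Third, we solve (RQP) to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, in $n^\omega(\log(n\kappa/\varepsilon))^{O(1)}$ bit operations (Corollary 5.1). The assumptions are that the data have norm at most $\kappa$ and that $B_1+\mu_0B_2\succeq\kappa^{-1}I_n$ for a given $\mu_0\in[\mu_1,\mu_2]$. The same bound holds for CDT (Corollary 5.2). We know of no smaller exponent of $n$ at high accuracy even for the dense nominal problem. The power of the logarithm is large and depends on $\omega$, and we make no claim of practical efficiency.

Several ingredients are borrowed. The combination of ham sandwich cuts with Bézout's theorem is due to Guth and Katz [17]. The recursion is modelled on cuttings in computational geometry [9,22]. We also use rational spectral filters [18,27], Gaussian regularization of inverses [2,24], and the level-set idea of testing a whole parameter range by one eigenvalue problem [6]. Subspace reduction for parametric eigenvalue problems is an established technique [25]. The new ingredient is the bound on the number and dimension of the subspaces.

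Section 2 collects the tools. Section 3 proves the cutting theorem, and Section 4 turns it into a decomposition algorithm. Section 5 treats the uncertain problems.

## 2 Preliminaries on pencils and rational filters

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The space of real symmetric $n\times n$ matrices is $S^n$, and $H-z$ means $H-zI_n$. For a subspace $V$, we write $P_V^\perp$ for the orthogonal projector onto $V^\perp$.

A *pencil* is a family $M(\theta)=M_0+\theta M_1$ with $M_0,M_1\in S^n$ of norm at most $1$. For $\theta\in[-1,1]$, its eigenvalues $\sigma_1(\theta)\le\dots\le\sigma_n(\theta)$ lie in $[-2,2]$ and are $1$-Lipschitz in $\theta$. The pencil is *$\eta$-separated* if

$$\sigma_{j+2}(\theta)-\sigma_j(\theta)\ge4\eta\qquad\text{for all } j\le n-2,\ \theta\in[-1,1].\tag{2.1}$$

**Lemma 2.1** (Polynomial ham sandwich theorem [17,26]) *Given $N$ absolutely continuous probability measures on $\mathbb R^2$, there is a non-zero real polynomial $Q$ of degree at most $\sqrt{2N}$ such that $\{Q>0\}$ and $\{Q<0\}$ have mass $1/2$ under each measure.*

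**Lemma 2.2** (Schottky's theorem [12, Chap. XII]) *If $g$ is analytic on $|u|<8$, omits the values $\pm3$, and satisfies $|g(0)|\le3$, then $|g|$ is bounded on $|u|\le4$ by an absolute constant.*

**Lemma 2.3** (Random separation) *Let $\gamma,\eta\in(0,1]$. Add independent uniform variables on $[-\gamma,\gamma]$ to the diagonal entries of $M_0$. Then (2.1) holds for the resulting family with probability at least $1-O(\eta n^3/\gamma^3)$.*

*Proof* For a fixed symmetric matrix perturbed in this way, a given interval of length $w$ contains three eigenvalues with probability $O((nw/\gamma)^3)$. This is the generalized Minami estimate [10]. If (2.1) fails, then at some point of a $\theta$-grid of mesh $\eta$, three eigenvalues lie in one of $O(1/\eta)$ fixed intervals of length $8\eta$. Take a union bound. □

Below, $\delta_0>0$ is a sufficiently small absolute constant. For $0<\delta\le\delta_0$, put $h=1/\log(1/\delta)$ and

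$$Z=\{\pm ie^{jh}: j\in\mathbb Z,\ \delta^3\le e^{jh}\le\delta^{-3}\},\qquad \varphi_\delta(s)=\frac12-\frac h{2\pi}\sum_{\zeta\in Z}\frac{|\zeta|}{s-\zeta}.$$

Thus $|Z|=O(\log^2(1/\delta))$.

**Lemma 2.4** (Rational filter) *The function $\varphi=\varphi_\delta$ has the following properties.*

(i) *$-\delta\le\varphi\le1+\delta$ on $\mathbb R$. If $\delta\le s\le1/\delta$, then $|\varphi(s)|\le\delta$ and $|\varphi(-s)-1|\le\delta$.*

(ii) *Let $H\in S^n$ and $R_\zeta=(H-\zeta)^{-1}$. For every matrix $P$, every $x\in\mathbb C^n$ and every $z$ with $\operatorname{Re}z<0$,*

$$\|Px\|\le2\|P\varphi(H)x\|+\sum_{\zeta\in Z}\frac{|\zeta|\,\|PR_\zeta(H-z)x\|}{|z-\zeta|}.\tag{2.2}$$

*Proof* (i) For $s>0$ we have $\varphi(s)=\frac12-\frac h{2\pi}\sum_j\operatorname{sech}(\log s-jh)$. By Poisson summation, the last term becomes $\frac12+O(e^{-\pi^2/h})$ when $j$ runs over all integers. The omitted terms are positive, and they contribute $O(\delta^2)$ if $\delta\le s\le1/\delta$. Finally, $\varphi(-s)=1-\varphi(s)$.

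(ii) Summing the identities $x/(z-\zeta)=R_\zeta x+R_\zeta(H-z)x/(z-\zeta)$ gives

$$\varphi(z)x=\varphi(H)x-\frac h{2\pi}\sum_{\zeta\in Z}\frac{|\zeta|R_\zeta(H-z)x}{z-\zeta}.$$

Each $1/(z-\zeta)$ has negative real part, so $|\varphi(z)|\ge1/2$. □

We count bit operations on a random access machine. Given a parameter $L\ge2$, a computation is called *accurate* if its error and its failure probability can be made at most $e^{-CL}$ for any prescribed constant $C$. Implied constants may depend on $C$ and $\omega$. Real input data are read to $O(L)$ binary digits.

**Lemma 2.5** (Linear algebra) *For matrices of order $N\le e^{O(L)}$ and norm at most $e^{O(L)}$, the following tasks can be performed accurately in $N^\omega L^{O(1)}$ operations.*

(i) *Multiplication, and inversion when the inverse has norm at most $e^{O(L)}$.*

(ii) *Approximation of a complex matrix by $W\Lambda W^{-1}$, with $\Lambda$ diagonal and $\|W\|,\|W^{-1}\|\le e^{O(L)}$.*

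(iii) *Computation of $G^{-1/2}$ for $G\succeq e^{-O(L)}I_N$.*

(iv) *Given $G\in S^N$ and $e^{-O(L)}\le\delta\le1$, computation of a real orthonormal basis of the span of the eigenvectors with eigenvalue above $t$, for some $t\in[\delta/2,\delta]$.*

*Proof* Part (i) is in [13] and part (ii) is the main theorem of [2]. The success probability in (ii) is amplified by checking residuals and repeating.

For (iii), the function $(1-2\varphi(s))/s$ approximates $1/s$ and is a combination of $L^{O(1)}$ functions $(s^2+|\zeta|^2)^{-1}$. So (i) applies.

For (iv), a random $t$ is at distance at least $e^{-O(L)}$ from the spectrum with the required probability. A filter with sufficiently small parameter, applied to $t-G$, then gives the spectral projector $P$, whose trace gives its rank $d$. Take a real Gaussian $N\times d$ matrix $X$ and return $PX(X^TPX)^{-1/2}$. Part (iii) applies because $X^TPX$ is a Wishart matrix, whose least eigenvalue is at least $e^{-O(L)}$ with the required probability [24]. □

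**Lemma 2.6** (Bienstock [5]) *A quadratic program with rational data and a fixed number of quadratic inequality constraints, one of them strictly convex, can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

## 3 A cutting theorem for symmetric pencils

In this section we fix an $\eta$-separated pencil with $0<\eta\le1/2$, an integer $k$ with $12\le k\le n/8$, a subspace $\mathcal A\subset\mathbb R^n$ of dimension at most $k$, and a tolerance $0<\delta\le\min\{\eta,1/n,\delta_0\}$. Let $\Pi$ be the orthogonal projector onto $\mathcal A$.

The *dyadic intervals of level $\ell$* arise by dividing $[-1,1]$ into $2^\ell$ equal closed pieces. On $I=[c-\rho,c+\rho]$ we use the local coordinate $u$ defined by $\theta=c+\rho u$, also for complex values. The absolute constant $C_0$ below is supplied by Theorem 3.1.

**Definition 3.1** A dyadic interval $I$ is *good* if it has the following two properties.

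(G1) There is a real polynomial $\tau_0(u)$ of degree at most $D=\lceil C_0\log(1/\eta)\rceil$, with coefficient vector of norm at most $C_0$, such that $\sigma_{2k}+\eta\le\tau_0\le\sigma_{5k}-\eta$ on $I$.

(G2) There is a subspace $V^*\subset\mathbb C^n$ of dimension at most $d^*=C_0k\log^3(1/\delta)$ such that $\operatorname{dist}(x,V^*)\le\delta$ whenever, for some $\theta\in I$ and $z\in\mathbb C$,

$$\|x\|\le1,\qquad (M(\theta)-z)x\in\mathcal A+i\mathcal A,\qquad\operatorname{Re}z\le\sigma_{6k}(\theta)+\eta.\tag{3.1}$$

The vectors in (3.1) include the lowest $6k$ unit eigenvectors of $M(\theta)$. We begin with a criterion for (G2). For the rest of this section $\varphi=\varphi_{\delta^2}$ and $Z$ is its set of poles, so that $\delta^6\le|\zeta|\le\delta^{-6}$.

**Lemma 3.1** *Let $g:I\to\mathbb R$ satisfy $\sigma_{7k}\le g\le\sigma_{8k}+\eta$, and let $U\subset\mathbb C^n$ be a subspace of dimension at most $|Z|k$. Suppose that, for every $\zeta\in Z$, the function $P_U^\perp(M(\theta)-g(\theta)-\zeta)^{-1}$ is within $\delta^{16}$ on $I$ of a matrix polynomial of degree at most $D_1=O(\log(1/\delta))$. Then (G2) holds, provided $C_0$ is large enough.*

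*Proof* Put $H(\theta)=M(\theta)-g(\theta)$ and $R_\zeta=(H-\zeta)^{-1}$, so $\|H\|\le5$. Let $\theta_0,\dots,\theta_{D_1}$ be the Chebyshev nodes of $I$. Their Lebesgue constant is $\lambda_*=O(\log(D_1+2))$. Let $V^*$ be spanned by $U$, by the spaces $R_\zeta(\theta_l)\mathcal A$, and by the lowest $\min\{9k,n\}$ eigenvectors of each $M(\theta_l)$. Its dimension is $O(k\log^3(1/\delta))$. Write $P=P_{V^*}^\perp$, and note that $P=PP_U^\perp$.

The function $PR_\zeta\Pi$ vanishes at the nodes and is within $\delta^{16}$ of a polynomial of degree at most $D_1$. The function $P\varphi(H)$ is within $\delta^2$ of such a polynomial. It has norm at most $\delta^2$ at the nodes, because the eigenvalues of $H$ with index above $9k$ lie in $[3\eta,5]$. Lagrange interpolation therefore gives, on $I$,

$$\|PR_\zeta\Pi\|\le(1+\lambda_*)\delta^{16},\qquad\|P\varphi(H)\|\le(1+2\lambda_*)\delta^2.$$

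Let $x,\theta,z$ satisfy (3.1), and put $z'=z-g(\theta)$. By (2.1), $\operatorname{Re}z'\le-\eta\le-\delta$. Hence

$$\frac{\|(H-z')x\|}{|z'-\zeta|}\le1+\frac{5+|\zeta|}{\delta}\le2\delta^{-7}.$$

Since $(H-z')x\in\mathcal A+i\mathcal A$, inequality (2.2) yields

$$\|Px\|\le2(1+2\lambda_*)\delta^2+2|Z|(1+\lambda_*)\delta^3\le\delta.\qquad□$$

**Theorem 3.1** (Spectral Cutting) *There is an absolute constant $C_0$ such that, under the assumptions of this section:*

(1) *at each level, at most $C_0(n/k)^2$ dyadic intervals fail to be good;*

(2) *every dyadic interval of length at most $\delta^{C_0}$ is good.*

*Proof* For (2), let $I$ have centre $c$ and length $|I|\le\delta^{29}$. By (2.1), the constant $\tau_0=\sigma_{3k}(c)$ satisfies (G1). With $g=\sigma_{7k}$, the resolvents in Lemma 3.1 vary by at most $2|I|\delta^{-12}\le\delta^{16}$. So that lemma applies with $U=\{0\}$.

For (1), put $r=n/k$ and $N=\lceil(32r)^2\rceil$. Suppose that some level contains $200N$ intervals that are not good. Divide them, from left to right, into $N$ groups of $200$. Let $K_1,\dots,K_N$ be the convex hulls of the groups. We shall find a good interval among the $200N$, a contradiction.

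[Bisection.] For $s\in[0,\eta]$, call the graph of $\sigma_j+s$ over $K_i$ an *arc*. Consider the lower band of indices $3k<j\le4k$ and the upper band $7k<j\le8k$. For each $i$ and each band, choose $j$ in the band, $s\in[0,\eta]$ and $\theta\in K_i$, independently and uniformly. The point $(\theta,\sigma_j(\theta)+s)$ has an absolutely continuous law. Lemma 2.1 gives a polynomial $Q(\theta,t)$ of degree $d\le2\sqrt N$ that bisects these $2N$ laws.

[Few arcs are cut.] For all but finitely many $s$, the polynomial $\det(t-s-M(\theta))$ is coprime to $Q$. Otherwise an irreducible factor of $\det(t-M(\theta))$ would be invariant, up to a scalar, under a non-zero translation in $t$. It would then be independent of $t$, whereas the determinant is monic in $t$.

For these $s$, Bézout's theorem allows at most $dn$ common zeros. By (2.1), each lies on at most two of the graphs of $\sigma_j+s$, and it lies over at most two of the $K_i$. So at most $4dn$ arcs with this $s$ meet $\{Q=0\}$.

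Averaging over $s$, the probabilities that the random arc meets $\{Q=0\}$ sum to at most $4dr$ over all $i$ and both bands. Thus at most $8dr\le N/2$ indices $i$ have a band in which this probability is at least $1/2$. Discard those groups.

For every remaining $i$, each band contains an arc on which $Q>0$ throughout. Indeed, $\{Q>0\}$ has mass $1/2$, and the arcs meeting $\{Q=0\}$ carry less. Likewise, each band contains an arc on which $Q<0$ throughout. At least $100N$ intervals remain.

[Analytic level curves.] Let $Q_0$ be the product of the distinct real irreducible factors of $Q$ that involve $t$, other than $t\pm3$. The polynomial

$$\operatorname{Res}_t(Q_0,\partial_tQ_0)(\theta)\cdot Q_0(\theta,3)\,Q_0(\theta,-3)$$

is non-zero and has at most $3d^2\le12N$ complex roots. Each complex number lies in the disc $|u|<8$ of at most $8$ intervals of the level. Discard the intervals whose disc contains a root. At least $4N$ intervals remain.

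Take a remaining interval $I$, with centre $c$, and one of the bands. Between the positive and the negative arc, $Q(c,\cdot)$ has a root $t_0$ with $|t_0|<3$. It is a root of $Q_0(c,\cdot)$. Throughout the disc $|u|<8$, the polynomial $Q_0(\theta,\cdot)$ has constant degree and simple roots. So $t_0$ continues to an analytic root $g(\theta)$ on the disc, which omits $\pm3$ and is real for real $\theta$. Its graph over $I$ cannot meet either arc. The two bands thus give analytic functions $g_1,g_2$ with

$$\sigma_{3k}\le g_1\le\sigma_{4k}+\eta,\qquad\sigma_{7k}\le g_2\le\sigma_{8k}+\eta\qquad\text{on } I.$$

By Lemma 2.2, the $l$-th Taylor coefficient of $g_1$ in $u$ is $O(4^{-l})$. A Taylor polynomial of degree $O(\log(1/\eta))$ is therefore within $\eta$ of $g_1$ on $I$. By (2.1), it satisfies (G1).

[Regularization.] To apply Lemma 3.1 with $g=g_2$, we must control resolvents at complex $\theta$. Let $X$ have independent standard complex Gaussian entries, and put $E=\delta^{32}X$. For every fixed complex matrix $F$,

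$$\mathbb E\|(F+E)^{-1}\|\le2n\delta^{-32}.\tag{3.2}$$

To see this, note that the norm of a row of the inverse is the reciprocal of the distance from the corresponding column to the span of the others. Given the other columns, this distance has the form $|w+\delta^{32}\xi|$ with $\xi$ standard complex Gaussian. Its reciprocal has mean at most $\sqrt\pi\,\delta^{-32}$.

For each remaining $I$ and each $\zeta\in Z$, put

$$T_{I,\zeta}(u)=M(\theta)+E-g_2(\theta)-\zeta.$$

There are $\delta^{-O(1)}$ such pairs. By (3.2) and Markov's inequality, we can fix $E$ so that $\|E\|\le2\delta^{31}$ and

$$\int_{|u|=2}\|T_{I,\zeta}(u)^{-1}\|\,|du|\le\delta^{-O(1)}\qquad\text{for all } I,\zeta.\tag{3.3}$$

In particular, $\det T_{I,\zeta}$ is not identically zero and has no zero on this circle.

[Counting and removing poles.] The graph of $g_2$ lies in one complex irreducible component of $\{Q_0=0\}$ and consists of smooth points. This component is not contained in the curve $\det(M(\theta)+E-t-\zeta)=0$, which has degree $n$. The order of a zero of $\det T_{I,\zeta}$ is the intersection multiplicity of the two curves at the corresponding point.

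Each $\theta$ lies in at most two of the discs $|u|<2$. By Bézout's theorem, the total number of zeros in these discs, over all $I$ and $\zeta$, is at most $2|Z|dn$. So at most $2dr<4N$ intervals have more than $|Z|k$ zeros. Choose a remaining interval $I$ with at most $|Z|k$ zeros.

At a zero $u_0$ of order $q$, the local Smith form gives

$$T_{I,\zeta}(u)^{-1}=\sum_j(u-u_0)^{-q_j}x_j(u)y_j(u)^T,\qquad q_j\ge0,\quad\sum_jq_j=q,$$

with $x_j,y_j$ analytic. The range of the principal part lies in the span of the first $q_j$ Taylor coefficients of each $x_j$. This span has dimension at most $q$. Let $U$ be the sum of these spans over all zeros and all $\zeta$. Then $\dim U\le|Z|k$, and each $P_U^\perp T_{I,\zeta}^{-1}$ is analytic on $|u|\le2$.

By (3.3) and Cauchy's estimates, this function is within $\delta^{16}/2$ on $[-1,1]$ of a Taylor polynomial of degree $O(\log(1/\delta))$. For real $u\in[-1,1]$, deleting $E$ changes the inverse by at most $2\|E\|/|\zeta|^2\le\delta^{16}/2$. Lemma 3.1 now gives (G2). Hence $I$ is good. □

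## 4 Decomposition of quadratic systems

The polynomial $Q$ and the matrix $E$ serve only to prove that most intervals are good. The algorithm below computes neither. From now on $p$ is a fixed integer, on which constants may depend.

**Theorem 4.1** (Computing the Subspaces) *Let $0<\varepsilon,\eta\le1/2$ and $L\ge\log(n/(\varepsilon\eta))$. Let $M$ be an $\eta$-separated pencil and let $\mathcal A$ be spanned by $p$ given vectors, all entries having $O(L)$ binary digits. Let $\max\{12,p\}\le k\le n/8$. In $(n/k)^2n^\omega L^{O(1)}$ operations, one can accurately compute a partition of $[-1,1]$ into $O((n/k)^2L)$ dyadic intervals $I$, and orthonormal bases of subspaces $V_I\subset\mathbb R^n$ of dimension $O(kL^3)$, with the following property. If $\theta\in I$, $x\in\mathbb R^n$, $z\in\mathbb R$ and*

$$\|x\|\le1,\qquad(M(\theta)-z)x\in\mathcal A,\qquad z\le\sigma_{k-2}(\theta),\tag{4.1}$$

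*then $\operatorname{dist}(x,V_I)\le\varepsilon$.*

*Proof* Let $\delta=e^{-CL}$ with $C$ a large constant. We use Definition 3.1 with this $\delta$. In this proof $\varphi=\varphi_\delta$, with poles $Z$. Since $p$ is fixed, $\Pi$ can be computed exactly within the stated time.

We describe a procedure that, on a dyadic interval $I$, either produces $V_I$ or gives up. For a real polynomial $\tau(u)$ of degree at most $D$ and coefficient norm at most $C_0+1$, write

$$H(u)=M(\theta)-\tau(u),\qquad R_\zeta(u)=(H(u)-\zeta)^{-1}.$$

Then $\|H(u)\|=O(L)$ on $[-1,1]$.

[Partial fractions.] Write $H(u)-\zeta=\sum_{l=0}^DT_lu^l$. Let $\mathcal C$ be the block companion matrix of order $nD$ with first block row $(-T_0^{-1}T_1,\dots,-T_0^{-1}T_D)$ and identity blocks on the subdiagonal. Let $E_1$ be the first block column of the identity. Block elimination gives

$$R_\zeta(u)=E_1^T(I_{nD}-u\mathcal C)^{-1}E_1T_0^{-1}.$$

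Since $\|R_\zeta(u)\|\le1/|\zeta|$ for real $u$, the same elimination shows that $\|(I_{nD}-u\mathcal C)^{-1}\|\le e^{O(L)}$ on $[-1,1]$. We may therefore replace $\mathcal C$ by the approximation of Lemma 2.5(ii). This gives an accurate representation, uniform on $[-1,1]$,

$$R_\zeta(u)\approx X_\zeta\operatorname{diag}\Big(\frac1{1-u\lambda_{\zeta,l}}\Big)_{l\le nD}Y_\zeta.\tag{4.2}$$

The matrices $X_\zeta,Y_\zeta$, the numbers $\lambda_{\zeta,l}$ and the diagonal entries are all bounded by $e^{O(L)}$. Hence every pole is at distance at least $e^{-O(L)}$ from $[-1,1]$. The cost for all $\zeta$ is $n^\omega L^{O(1)}$.

[Testing a level curve.] Let $c(u)$ be the number of eigenvalues of $M(\theta)$ below $\tau(u)$. At most two eigenvalues are within $\delta$ of $\tau(u)$. So Lemma 2.4(i) gives $|\operatorname{tr}\varphi(H(u))-c(u)|\le3$.

By (4.2), this trace is accurately represented by a sum of $nL^{O(1)}$ simple fractions. Bisect $[-1,1]$ until the length of each piece is at most its distance to every pole. Each pole causes $O(1)$ bisections on each of $O(L)$ levels, so there are $nL^{O(1)}$ pieces.

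On each piece, a Taylor polynomial of degree $O(L)$ approximates the trace within $1/2$. It is bounded by $O(n)$ there. By Markov's inequality for derivatives, its values on a grid of $O(nL^2)$ points approximate all its values within $1/2$. Thus, in $n^2L^{O(1)}$ operations, we obtain a list of grid values. Each is within $1$ of the trace at its grid point, and every value of the trace is within $2$ of a listed value.

*Accept* $\tau$ if all listed values lie in $[1.5k,5.5k]$. In that case $k\le c(u)<6k$ everywhere, as $k\ge12$, and so

$$\sigma_k\le\tau\le\sigma_{6k}\quad\text{on } I.\tag{4.3}$$

Otherwise we have found a point where $\tau\le\sigma_{2k}$ or a point where $\tau\ge\sigma_{5k}$, and we know which.

[Finding a level curve.] Let $\mathcal K$ be the convex set of coefficient vectors of norm at most $C_0+1$ whose polynomial lies between $\sigma_{2k}$ and $\sigma_{5k}$ on $I$. A rejection at $u$ yields a half-space that contains $\mathcal K$ and has $\tau$ on its boundary, with normal $\pm(1,u,\dots,u^D)$. Vectors of norm above $C_0+1$ are separated directly.

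If $I$ is good, then by (G1) $\mathcal K$ contains a ball of radius $\eta/\sqrt{D+1}$. After $L^{O(1)}$ tests, the central-cut ellipsoid method [16, Sect. 3.2] either finds an accepted $\tau$ or shows that $\mathcal K$ contains no such ball. In the second case we give up.

[The subspace.] For the accepted $\tau$, define a block row $\Phi$ and its Gramian by

$$\Phi(u)=\big[\varphi(H(u)),\ (|\zeta|R_\zeta(u)\Pi)_{\zeta\in Z}\big],\qquad G=\int_{-1}^1\Phi(u)\Phi(u)^*\,du.$$

The matrix $G$ is real, since $Z$ is closed under conjugation. By (4.2), it is accurately a sum of $L^{O(1)}$ matrices $X(Y\circ\Gamma)X'^*$. Here $\circ$ is the entrywise product, $Y$ is a product of known matrices, and the entries of $\Gamma$ have the form

$$\int_{-1}^1\frac{du}{(1-u\lambda)(1-u\overline{\lambda'})}.$$

The constant term of $\varphi$ corresponds to $\lambda=0$. Each entry costs $L^{O(1)}$ operations by the subdivision used above. So in $n^\omega L^{O(1)}$ operations we obtain $\widetilde G\in S^n$ with $\|\widetilde G-G\|\le\delta/4$.

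Apply Lemma 2.5(iv) to $\widetilde G$ and call the resulting subspace $V$. On $V^\perp$ the form $G$ is at most $2\delta$. Hence

$$\int_{-1}^1\|P_V^\perp\Phi(u)\|_F^2\,du\le2n\delta.\tag{4.4}$$

If $\dim V\le d^*$, put $V_I=V$. Otherwise give up.

[Good intervals succeed.] Suppose that $I$ is good. By (4.3), every unit eigenvector of $M(\theta)$ with eigenvalue at most $\tau(u)+\delta$ satisfies (3.1). On the other eigenvectors, $\varphi(H(u))$ has modulus at most $\delta$. For a unit vector $a\in\mathcal A$, the vector $|\zeta|R_\zeta(u)a$ also satisfies (3.1), with $z=\tau(u)+\zeta$. Therefore

$$\int_{-1}^1\|P_{V^*}^\perp\Phi(u)\|_F^2\,du\le2(4n+p|Z|)\delta^2\le\delta/4.$$

By the minimax principle, $G$ has at most $d^*$ eigenvalues above $\delta/4$. So $\widetilde G$ has at most $d^*$ eigenvalues above $\delta/2$, and the procedure does not give up.

Start with $[-1,1]$, and bisect every interval on which the procedure gives up. By Theorem 3.1, this ends after $O(L)$ levels and $O((n/k)^2L)$ calls. This proves the bounds on time and size. A union bound over the calls controls the failure probability.

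[Approximation.] Let $x$ satisfy (4.1) at $\theta^*\in I$, and put $a=(M(\theta^*)-z)x$. Average (4.4) over a $u$-interval of length $\delta^{1/3}$ containing the coordinate of $\theta^*$. This gives a point $u$, with parameter $\theta$, such that

$$|\theta-\theta^*|\le\delta^{1/3}\le\eta,\qquad\|P_V^\perp\Phi(u)\|\le\sqrt{2n}\,\delta^{1/3}.$$

Put $z'=z-\tau(u)$. By (2.1) and (4.3), $z'\le-3\eta$. Moreover, $(H(u)-z')x=a+e$ with $\|e\|\le\delta^{1/3}$, and so $\|a\|\le O(L)+|z'|$. We have $|z'-\zeta|\ge|z'|$ and $|\zeta|\,\|R_\zeta(u)\|\le1$. Thus (2.2) gives

$$\|P_V^\perp x\|=O\big(|Z|L\,\eta^{-1}\sqrt n\,\delta^{1/3}\big).$$

This is at most $\varepsilon$ when $C$ is large. □

We now connect (4.1) with optimization. Given data $A,B\in S^n$ and $a_1,\dots,a_p\in\mathbb R^n$, let $\mathcal A$ be the span of the $a_i$, and put

$$s(x)=\big(\|x\|^2,\ x^TBx,\ a_1^Tx,\dots,a_p^Tx\big).$$

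**Definition 4.1** For $x,y$ in the unit ball, $y$ *matches $x$ within $\varepsilon$* if $y^TAy\le x^TAx+\varepsilon$ and $\|s(y)-s(x)\|_\infty\le\varepsilon$.

The next lemma is a variant, free of constraint qualifications, of the familiar bound on the negative eigenvalues of a Lagrangian Hessian; compare [28].

**Lemma 4.1** *Let $n\ge p+3$ and $\varepsilon>0$. Every $x$ in the unit ball is matched within $\varepsilon$ by a vector $y$ such that*

$$(M(\theta)-z)y\in\mathcal A,\qquad z\le\sigma_{p+3}(\theta)$$

*for some $\theta\in[-1,1]$ and $z\in\mathbb R$, where $M(\theta)$ is one of $A+\theta B$, $B+\theta A$ and $-B+\theta A$.*

*Proof* For $\rho>0$, the function $y^TAy+\rho\|s(y)-s(x)\|^2$ is coercive. Let $y_\rho$ minimize it. Comparison with $x$ shows that $y_\rho^TAy_\rho\le x^TAx$. It also shows that $y_\rho$ stays bounded and $s(y_\rho)\to s(x)$ as $\rho\to\infty$.

Stationarity gives $(A+\lambda B-z)y_\rho\in\mathcal A$ for some real $\lambda,z$. The second-order condition gives $A+\lambda B-z\succeq0$ on the orthogonal complement of $y_\rho,By_\rho,a_1,\dots,a_p$. This space has codimension at most $p+2$. So $z$ is at most the $(p+3)$-rd eigenvalue of $A+\lambda B$.

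Divide the matrix and $z$ by $\max\{1,|\lambda|\}$, and take $y=y_\rho/\max\{1,\|y_\rho\|\}$ with $\rho$ large. □

**Theorem 4.2** (Decomposition) *Let $A,B,a_1,\dots,a_p$ have norm at most $1/2$. Let $0<\varepsilon\le1/10$ and $L=\log(n/\varepsilon)$. In $n^\omega L^{O(1)}$ operations, with probability at least $1-\varepsilon$, one can compute at most $2n^\omega$ sets of data $(A_j,B_j,a_{1j},\dots,a_{pj})$ of dimensions $n_j\le L^{O(1)}$, for which there are linear isometries $W_j:\mathbb R^{n_j}\to\mathbb R^n$ such that:*

(1) *the $j$-th data are within $\varepsilon$ in norm of $W_j^TAW_j$, $W_j^TBW_j$ and $W_j^Ta_i$;*

(2) *every $x$ in the unit ball is matched within $\varepsilon$ by some $W_jy$;*

(3) *given $j$ and $y$ with $\|y\|\le2$, one can evaluate $W_jy$ within $\varepsilon$ in $n^2L^{O(1)}$ operations.*

*Proof* Put $\varepsilon_1=e^{-C_1L}$, $\eta=e^{-C_2L}$ and $r=L^{C_3}$, where the constants are chosen large in this order. We build a tree whose root carries the given data, rounded to $O(L)$ digits. A node of dimension $n'\le(p+12)r$ is a leaf.

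[One step.] At any other node, perturb the diagonals of its two matrices by independent uniform variables on $[-\varepsilon_1,\varepsilon_1]$. By Lemma 2.3, the three pencils of Lemma 4.1 are $2\eta$-separated, except with probability $O(\eta n^3/\varepsilon_1^3)$. They remain $\eta$-separated after rounding to $O(L)$ digits.

Apply Theorem 4.1 to each pencil, with accuracy $\varepsilon_1$, with $k=\lceil n'/r\rceil$, and with a constant multiple of $L$ in place of $L$. Each resulting subspace gives a child. Its data are the compressions of the perturbed data to that subspace, computed within $\varepsilon_1$.

Since $k-2\ge p+3$, the vector of Lemma 4.1 satisfies (4.1). Project it onto the appropriate subspace. This shows that every vector in the unit ball of the node is matched within $O(\varepsilon_1)$ by a vector from one of its children.

[Cost.] A node of dimension $n'$ has $O(r^2L)$ children, each of dimension $O(n'L^3/r)$. The sum of the $\omega$-th powers of their dimensions is

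$$O\big(r^{2-\omega}L^{1+3\omega}\big)\,(n')^\omega\le\tfrac12(n')^\omega,$$

because $\omega>2$ and $C_3$ is large. The sum of $(n')^\omega$ over the whole tree is therefore at most $2n^\omega$. In particular, the tree has at most $2n^\omega$ nodes and depth $O(L)$. A node costs $r^2(n')^\omega L^{O(1)}$ operations, so the total is $n^\omega L^{O(1)}$. We abort if a random failure causes this bound to be exceeded. A union bound over the nodes gives the stated probability.

[Errors.] Let $W_j$ be the product of the exact orthonormal bases along the path to leaf $j$. Errors in the data and in matching add along a path. They total $O(L\varepsilon_1)\le\varepsilon$. In particular, all matrices at the nodes keep norm at most $1$, as Theorem 4.1 requires. This proves (1) and (2). Multiplying successively by the computed bases proves (3). □

The same tree encodes the whole lowest eigenvalue curve of a pencil.

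**Corollary 4.1** *Let $A,B\in S^n$ have norm at most $1/2$, and let $\varepsilon,L$ be as in Theorem 4.2. After $n^\omega L^{O(1)}$ operations of preprocessing, which succeeds with probability at least $1-\varepsilon$, one can evaluate $\lambda_{\min}(A+\theta B)$ within $\varepsilon$ at any $\theta\in[-1,1]$ in $L^{O(1)}$ operations.*

*Proof* Build the tree with $p=0$, using only the pencil $A+\theta B$. Given $\theta$, pass at each node to a child whose interval contains $\theta$. A lowest unit eigenvector satisfies (4.1), so each step changes the lowest eigenvalue by $O(\varepsilon_1)$. Solve the eigenvalue problem at the leaf. □

## 5 Uncertain non-homogeneous problems

We first treat the normalized problem

$$
\begin{aligned}
\min_{\|x\|\le1}\ &q_0(x)=x^TAx+a_0^Tx\\
\text{s.t. }\ &q_i(x)=\alpha_i\|x\|^2+\gamma_i\,x^TBx+a_i^Tx+\beta_i\le0,\qquad i=1,\dots,m.
\end{aligned}\tag{P}
$$

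No sign conditions are imposed on its data.

**Theorem 5.1** *Fix $m$. Suppose that all matrices, vectors and scalars in (P) have norm at most $1/2$, and let $0<\varepsilon\le1/10$. A randomized algorithm solves (P) to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, in $n^\omega(\log(n/\varepsilon))^{O(1)}$ bit operations.*

*Proof* Apply Theorem 4.2 to $A,B,a_0,\dots,a_m$ with accuracy $\varepsilon'$, a small constant multiple of $\varepsilon$. For leaf $j$, form quadratic functions $q_{0j},\dots,q_{mj}$ from its data and from roundings of the scalars. Then $|q_{ij}(y)-q_i(W_jy)|=O(\varepsilon')$ for $\|y\|\le2$.

If $W_jy$ matches $x$ within $\varepsilon'$, it follows that $q_{ij}(y)\le q_i(x)+C\varepsilon'$ for all $i\ge0$, where $C$ is an absolute constant. Use Lemma 2.6 to solve each problem

$$\min\{q_{0j}(y):\ q_{ij}(y)\le C\varepsilon'\ (1\le i\le m),\ \|y\|^2\le1\}\tag{5.1}$$

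to accuracy $\varepsilon'$. Both the dimension and the input length are polylogarithmic in $n/\varepsilon$. There are at most $2n^\omega$ such problems, so the total cost is as stated.

If (P) has an optimal solution $x^*$, then the leaf that matches $x^*$ gives a feasible problem (5.1) with value at most $v^*+C\varepsilon'$. So if every leaf is reported infeasible, (P) is infeasible.

Otherwise, choose a returned point $y$ with the least value $q_{0j}(y)$, and evaluate $W_jy$. It violates each constraint by $O(\varepsilon')$, and its objective value is at most $v^*+O(\varepsilon')$. □

**Corollary 5.1** (Robust Solutions under Interval Uncertainty) *Let $\kappa\ge2$ bound the norms of all data of (RQP), including the interval endpoints. Suppose that $B_1+\mu_0B_2\succeq\kappa^{-1}I_n$ for a given $\mu_0\in[\mu_1,\mu_2]$, and let $0<\varepsilon\le1/10$. Then (RQP) can be solved to accuracy $\varepsilon$, with probability at least $1-\varepsilon$, in*

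$$n^\omega\big(\log(n\kappa/\varepsilon)\big)^{O(1)}$$

*bit operations.*

*Proof* The constraint is affine in $(\mu,\nu)$. So its largest violation occurs at one of the four vertices of the parameter rectangle.

Put $B_0=B_1+\mu_0B_2$. The scenario $(\mu_0,\nu_1)$ shows that every robust feasible point satisfies $\|x\|^2/(2\kappa)\le2\kappa^2\|x\|+\kappa$. Hence $\|x\|\le5\kappa^3$ and $\|B_0^{1/2}x\|\le8\kappa^4$. After the substitution $x=8\kappa^4B_0^{-1/2}y$, the constraint $\|y\|\le1$ is therefore redundant. The four constraint matrices become multiples of

$$I_n+(\mu_i-\mu_0)B_0^{-1/2}B_2B_0^{-1/2},\qquad i=1,2.$$

Scaling by factors $\kappa^{O(1)}$ gives an instance of (P) with $m=4$. Lemma 2.5 computes its data accurately, with $L=\log(n\kappa/\varepsilon)$. Apply Theorem 5.1 with accuracy $\varepsilon/\kappa^{O(1)}$, and transform back. □

**Corollary 5.2** (CDT Problem) *Consider the minimization of a quadratic function subject to two quadratic inequalities. Suppose that all data have norm at most $\kappa\ge2$, and that the Hessian of the first constraint is at least $\kappa^{-1}I_n$. The objective and the second constraint may be non-convex. Then the conclusion of Corollary 5.1 holds for this problem.*

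*Proof* The same change of variables makes the first Hessian a multiple of $I_n$ and places the feasible set in the unit ball. Take $B$ to be a multiple of the transformed second Hessian, and apply Theorem 5.1 with $m=2$. □

**Remark 5.1** Suppose, in Corollary 5.1, that every scenario is convex and that a point $x_0$ is known at which every scenario constraint is at most $-1/\kappa$. If $\kappa\varepsilon\le1$, replacing the computed point $x$ by $(1-\kappa\varepsilon)x+\kappa\varepsilon x_0$ gives exact robust feasibility. The objective increases by at most $\kappa^{O(1)}\varepsilon$.

**Remark 5.2** Theorem 5.1 also covers any fixed number of interval parameters in the linear and constant terms of the constraint. The argument does require that only one parameter enter its matrix, since the Lagrangian Hessians must form pencils up to scalar shifts. We make no claim about several matrix parameters.
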